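# How much topology of a chance constraint survives a perturbation of the distribution?

Claude

*Autonomous unpublished manuscript*

Abstract:

We consider chance constraints on $\mathbb R^m$ given by a closed multifunction with convex values and an arbitrary distribution. Within any compact convex set, the persistence bars of the feasible sets for the probability levels in $[p,1]$, taken over all homological degrees together, have lengths of $\ell^m$-norm at most $6(1-p)$. If $m\ge2$ and some decision is almost surely feasible, the same holds for the $\ell^{m-1}$-norm. Both exponents are optimal. For linear constraints and a convex objective we also bound the number of disjoint regions that keep a local minimizing set under all perturbations of a given size.

A chance constrained program has the form

$$\min\{f(x):\ x\in C_{p_0}(\mu)\},\qquad C_p(\mu):=\{x\in\mathbb R^m:\ \mu(X^-(x))\ge p\}. \tag{1}$$

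Here $\mu$ is a Borel probability measure on $\mathbb R^s$, $X$ is a multifunction from $\mathbb R^s$ to $\mathbb R^m$, and $X^-(x):=\{z:x\in X(z)\}$. Throughout, **$X$ has a closed graph and convex, possibly empty, values**. Nothing is assumed about $\mu$. We write $t(x):=\mu(X^-(x))$ and $C_p:=C_p(\mu)$. The sets $C_p$ are closed. Although every $X(z)$ is convex, they can have arbitrarily many components, tunnels and cavities.

Römisch and Schultz [14] measure perturbations of $\mu$ by the discrepancy $\alpha(\mu,\nu):=\sup_{B\in\mathcal B_0}|\mu(B)-\nu(B)|$, where $\mathcal B_0$ is a class of Borel sets containing all $X^-(x)$. Their argument rests on trading a change of measure for a change of level:

$$C_{p_0+\delta}\subset C_{p_0}(\nu)\subset C_{p_0-\delta}\qquad\text{if }\alpha(\mu,\nu)\le\delta. \tag{2}$$

They conclude that a local minimizing set satisfying a semicontinuity condition survives all perturbations below some size $\delta$. By (2), a tunnel or cavity that lasts from level $p_0+\delta$ to level $p_0-\delta$ survives as well. We ask how many such features one constraint can have, and how their robustness can be distributed among them.

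The answer is that they share a budget. Put $d:=m$ in general. If $m\ge2$ and $t(x^*)=1$ for some $x^*$, we may put $d:=m-1$ instead. Each feature has an interval of levels on which it exists, called its bar. Within a compact convex set and over the levels in $[p,1]$, we prove

$$\Big(\sum_{\text{bars }I}|I|^d\Big)^{1/d}\le 6(1-p)$$

(Theorem 6). The bound does not depend on $\mu$, on $s$, on the size of the convex set, or on how the $X(z)$ are described. Conversely, bars of any prescribed degrees below $d$, and of at least prescribed small lengths, occur as soon as the lengths obey such a bound with a smaller absolute constant (Example 8). Corollaries 7 and 9 translate Theorem 6 into statements about perturbations of $\mu$.

The stability theory that followed [14], for instance [9], [10] and recently [16], estimates the change in optimal values and solutions and does not count stable features. Structural results give conditions under which $C_p$ is convex [12] or connected [8]. The closest counting results that I know are of two kinds.

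For finitely many equally weighted constraints, Clarkson [5] showed that the $k$-level of a hyperplane arrangement has at most $\binom{k+m-1}{m-1}$ local minima, and Matoušek [11] obtained related bounds for abstract convex-like programs. These results concern degree zero, and at a fixed probability level the bounds grow with the number of scenarios.

For regular functions, bounds on long bars in all degrees are due to Cohen-Steiner, Edelsbrunner, Harer and Mileyko [6] in the Lipschitz case, and to Buhovsky et al. [4] in Sobolev spaces of continuous functions. They involve a norm of the function and do not apply to $t$, which may be discontinuous. The main point of the present paper is a bound in the higher degrees, summed over all scales, that uses convexity of the values $X(z)$ alone.

The proof is algebraic. We label a triangulation by the violated constraints, as in the cellular resolutions of Bayer and Sturmfels [2]. We then replace the variables by general linear forms in only $d+1$ unknowns, a kind of specialization used for other ideals in [7]. Restricting the resulting complex to a grid turns one long bar into many independent polynomials, and counting polynomials gives the bound.

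We now fix terminology. Homology and cohomology have real coefficients. For compact sets we use Čech cohomology $\check H^i$ ([15], Ch. 6), which is ordinary cohomology on polyhedra.

A *diagram* is a sequence of vector spaces, indexed by finitely many real numbers, with linear maps between consecutive spaces, all pointing in the same direction. A finite-dimensional diagram is a direct sum of diagrams that equal $\mathbb R$, with identity maps, on an interval of indices and vanish elsewhere. These intervals are its *bars*, and the length $|I|$ of a bar is the distance between its end points. The rank of the map between two indices is the number of bars containing both. Dualizing preserves the bars, and discarding indices intersects them with the remaining index set.

For a compact convex set $W$ and $p\in[0,1)$ define

$$\Pi_i(W,p):=\sup\sum_I|I|^d .$$

The supremum runs over all finite sets $\Lambda\subset[p,1]$ and all finite-dimensional subdiagrams of $(\check H^i(W\cap C_{p'}))_{p'\in\Lambda}$, and the sum runs over the bars of the subdiagram. If all Betti numbers are finite, this is the sum of the $d$-th powers of the lengths in the usual barcode over $[p,1]$. That is a consequence of the following result of Bauer and Lesnick ([1], Theorem 4.2).

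<u>Lemma 1:</u>

Let $M'$ be a subdiagram or a quotient of a finite-dimensional diagram $M$. Then there is an injection from the bars of $M'$ to the bars of $M$ under which every bar is contained in its image. Hence the same holds if $M'$ is a subquotient of $M$.

We first treat $n$ equally likely scenarios. Let $P_1,\dots,P_n$ be polytopes in a cube $\Omega\subset\mathbb R^m$. They may be empty or repeated. If $d=m-1$, we assume that all of them contain a point $x^*\in\Omega$. Fix a triangulation of $\Omega$ in which the $P_h$, the point $x^*$ if present, and finitely many further given polytopes are subcomplexes. For a convex subcomplex $W$ and $T\in\mathbb Z$ put

$$r(x):=\#\{h:x\notin P_h\},\qquad K_T(W):=\{x\in W:\ r(x)\le T\}.$$

On the relative interior of a simplex $\sigma$, the function $r$ equals $r(\sigma):=\#\{h:\sigma\not\subset P_h\}$. The sets $K_T(W)$ are subcomplexes.

Let $R$ be a real polynomial ring in $v\ge1$ variables. Let $\ell_1,\dots,\ell_n\in R$ be linear forms in general position, meaning that any $v$ or fewer of them are linearly independent. Put

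$$g_\sigma:=\prod_{h:\ \sigma\not\subset P_h}\ell_h .$$

For a subcomplex $B$, let $G(B)$ be the module of simplicial chains of $B$ with coefficients in $R$ in which the coefficient of each $\sigma$ is divisible by $g_\sigma$. If $\sigma'$ is a face of $\sigma$, then $g_{\sigma'}$ divides $g_\sigma$. So $G(B)$ is a complex of free $R$-modules with basis $g_\sigma\sigma$. We grade it by the degree of the coefficients.

<u>Lemma 2:</u>

Let $j\ge1$ and $j+v\ge m+1$. Let $W$ be a convex subcomplex, and let $B\subset W$ be a possibly empty union of at most $j$ convex subcomplexes. Then $H_j(G(W)/G(B))=0$.

<u>Proof:</u>

We use induction on $n$, for all $j$, $v$ and $B$ at once. For $n=0$ the group is $H_j(W,B;R)$. It vanishes if $B$ is empty, and otherwise it equals $\tilde H_{j-1}(B;R)$. By the nerve theorem, $B$ is then homotopy equivalent to a simplicial complex with at most $j$ vertices. Such a complex is a simplex or has dimension at most $j-2$, so the group is zero.

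For $n\ge1$, let $G'$ be formed from $P_1,\dots,P_{n-1}$. The natural map

$$G(W)/G(B)\longrightarrow G'(W)/G'(B) \tag{3}$$

is injective. In the given bases it is diagonal, with entry $1$ if $\sigma\subset P_n$ and entry $\ell_n$ otherwise. Its target has $H_j=0$ by induction, so it suffices to show that its cokernel has $H_{j+1}=0$.

If $j\ge m$, there are no simplices of dimension $j+1$. If $j<m$, then $v\ge2$. The ring $R/(\ell_n)$ has $v-1$ variables, and the images of $\ell_1,\dots,\ell_{n-1}$ are in general position in it. Let $\bar G$ be formed from these images. The cokernel of (3) is

$$\bar G(W)\big/\bar G\big(B\cup(W\cap P_n)\big), \tag{4}$$

and the induction hypothesis applies with $j+1$ and $v-1$. □

From now on let

$$R:=\mathbb R[u_0,\dots,u_d],\qquad \ell_h:=u_0+hu_1+\dots+h^du_d .$$

These forms are in general position by Vandermonde's formula. A subscript $T$ on a graded module denotes its part of degree $T$, so that $\dim R_k=\binom{k+d}{d}$. Let $\varepsilon$ assign to a $0$-chain the sum of its coefficients. The $0$-chains of $G(W)$ are mapped by $\varepsilon$ onto a homogeneous ideal $J(W)\subset R$.

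<u>Proposition 3:</u>

For every convex subcomplex $W$, the complex $G(W)$ with augmentation $\varepsilon$ is a graded free resolution of $J(W)$.

<u>Proof:</u>

We may assume $W\neq\emptyset$. Since $d+1\ge m$, Lemma 2 gives $H_j(G(W))=0$ for $j\ge1$. It remains to show that $\varepsilon$ is injective on $H_0(G(W))$.

Let $d=m$, and take $B=\emptyset$ in (3) and (4). By Lemma 2 with $j=1$ and $v=m$, the complex (4) has $H_1=0$. Hence $H_0(G(W))\to H_0(G'(W))$ is injective. Removing the polytopes one by one, we find that $H_0(G(W))\to H_0(W;R)=R$ is injective. This map is $\varepsilon$.

Let $d=m-1$. Lemma 2 gives $H_1(G(\Omega)/G(W))=0$, so it suffices to treat $W=\Omega$. Any vertex $x$ is joined to $x^*$ by an edge path in the convex subcomplex $\Omega\cap\bigcap_{h:\,x\in P_h}P_h$. For every edge $\sigma$ of this path, $g_\sigma$ divides $g_x$. Thus $g_xx$ and $g_xx^*$ are homologous in $G(\Omega)$. Every $0$-chain $\xi$ of $G(\Omega)$ is therefore homologous to $\varepsilon(\xi)x^*$. □

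We next compare the homology of the sets $K_T(W)$ with Koszul homology of the ideal $J(W)$; see [3], Section 1.6, for the standard facts on Koszul complexes used below. For positive integers $c_1,\dots,c_d$ put

$$\phi_a:=\prod_{b=1}^{c_a}(u_a-bu_0)\quad(a=1,\dots,d),\qquad E:=c_1\cdots c_d,\qquad \Delta:=\sum_{a=1}^d(c_a-1).$$

Fix $i\ge0$, and let $M_T(W):=H_i(\phi_1,\dots,\phi_d;J(W))_T$.

<u>Lemma 4:</u>

There are linear maps

$$H_i(K_{T-\Delta}(W))^E\longrightarrow M_T(W)\longrightarrow H_i(K_T(W))^E$$

whose composition is induced by inclusion. They commute with enlarging $W$. They also commute with passing from $T$ to $T+1$, which acts on the middle term as multiplication by $u_0$.

<u>Proof:</u>

The form $\phi_a$ is monic in $u_a$ over $\mathbb R[u_0]$. Hence $\phi_1,\dots,\phi_d$ is a regular sequence, and $Q:=R/(\phi_1,\dots,\phi_d)$ is free over $\mathbb R[u_0]$ on the monomials $u_1^{b_1}\cdots u_d^{b_d}$ with $0\le b_a<c_a$. By Proposition 3,

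$$M_T(W)\cong\operatorname{Tor}_i^R(J(W),Q)_T\cong H_i\big((G(W)\otimes_RQ)_T\big).$$

These isomorphisms come from isomorphisms of graded $R$-modules and are natural in $W$.

Let $\Gamma:=\{1\}\times\prod_a\{1,\dots,c_a\}\subset\mathbb R^{d+1}$. This grid has $E$ points, and all $\phi_a$ vanish on it. The above monomials have degree at most $\Delta$ and restrict to a basis of $\mathbb R^\Gamma$. Therefore restriction $Q_T\to\mathbb R^\Gamma$ is injective for all $T$ and bijective for $T\ge\Delta$. Also $Q_T=0$ for $T<0$.

Every $g_\sigma$ is positive on $\Gamma$. Hence

$$g_\sigma\sigma\otimes w\longmapsto (g_\sigma w)|_\Gamma\ \sigma\qquad(w\in Q_{T-r(\sigma)})$$

embeds $(G(W)\otimes_RQ)_T$ into the chain complex of $W$ with coefficients in $\mathbb R^\Gamma$. The image consists of chains of $K_T(W)$ and contains all chains of $K_{T-\Delta}(W)$. Under these embeddings, multiplication by $u_0$ and enlargement of $W$ both become inclusions. Taking homology proves the lemma. □

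<u>Proposition 5:</u>

Let $i,k\ge0$ be integers.

(i) For a convex subcomplex $W$, the bars of $(H_i(K_T(W)))_{T=0,\dots,k}$ satisfy
$$\sum_I|I|^d\le d^{\,d+1}\binom{d-1}{i}\binom{k+d}{d}.$$

(ii) Let $W_1\subset\dots\subset W_L$ be convex subcomplexes and let $c\ge1$ be an integer. The images of the maps $H_i(K_{k-d(c-1)}(W_j))\to H_i(K_k(W_j))$, $j=1,\dots,L$, form a diagram with at most $c^{-d}\binom di\binom{k+d}{d}$ bars.

<u>Proof:</u>

(i) Put $J:=J(W)$ and $\bar J:=J/(u_1-u_0)J$. Regard $(\bar J_T)_{T=0,\dots,k}$ as a diagram under multiplication by $u_0$. Let $N(\lambda)$ be the number of bars of length at least $\lambda$ in the homology diagram, and $\bar N(\lambda)$ the corresponding number for $\bar J$. Multiplication by $u_1-u_0$ is injective on $J$, so $\dim\bar J_T=\dim J_T-\dim J_{T-1}$. A bar of length $\lambda$ has $\lambda+1$ indices, and therefore

$$\sum_{c\ge1}\bar N(c-1)=\sum_{T=0}^k\dim\bar J_T=\dim J_k\le\binom{k+d}{d}. \tag{5}$$

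Fix $c\ge1$ and apply Lemma 4 with $c_1=1$ and $c_2=\dots=c_d=c$. Then $\phi_1=u_1-u_0$, $E=c^{d-1}$ and $\Delta=(d-1)(c-1)$.

Let $D_T$ be the image of $H_i(K_{T-\Delta}(W))\to H_i(K_T(W))$ for $0\le T\le k$. A bar $[b,b']$ of the homology diagram with $b'-b\ge d(c-1)$ gives the bar $[b+\Delta,b']$ of $D$, whose length is at least $c-1$. By Lemma 4, $D^E$ is a subquotient of $(M_T(W))_T$.

Since $\phi_1$ is not a zero divisor on $J$, we have $M_T(W)\cong H_i(\phi_2,\dots,\phi_d;\bar J)_T$, compatibly with multiplication by $u_0$. Thus $(M_T(W))_T$ is a subquotient of the $i$-th term of this shorter Koszul complex, which consists of $\binom{d-1}{i}$ copies of $(\bar J_{T-ic})_{T=0,\dots,k}$. Each copy has at most $\bar N(c-1)$ bars of length at least $c-1$. Lemma 1 gives

$$c^{d-1}N\big(d(c-1)\big)\le\binom{d-1}{i}\bar N(c-1). \tag{6}$$

The diagram $\bar J$ does not depend on $c$, so we can sum (6) over $c\geq 1$ and use (5). On the left, a bar $I$ contributes

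$$\sum_{c=1}^{\lfloor|I|/d\rfloor+1}c^{d-1}\ \ge\ \int_0^{|I|/d}y^{d-1}\,dy=\frac{|I|^d}{d^{\,d+1}}.$$

This proves (i).

(ii) Apply Lemma 4 with all $c_a=c$ and $T=k$. The sum of $c^d$ copies of the diagram in question is a subquotient of $(M_k(W_j))_j$, and hence of $\binom di$ copies of $(J(W_j)_{k-ic})_j$. The last diagram is an increasing chain of subspaces of $R_{k-ic}$, so it has at most $\binom{k+d}{d}$ bars. Lemma 1 completes the proof. □

For $i=0$, $c=1$ and $d=m-1$, the bound in (ii) is Clarkson's number. Unlike that number, both parts of the proposition have finite limits when the number of scenarios grows and lengths are measured in units of probability.

<u>Theorem 6:</u>

Let $X$ have a closed graph and convex values, let $\mu$ be arbitrary, and let $0\le p<1$ and $i\ge0$. Let $d=m$, or let $d=m-1\ge1$ and $t(x^*)=1$ for some $x^*$.

(i) For every compact convex set $W$,
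$$\Pi_i(W,p)\le\frac{d^{\,d+1}}{d!}\binom{d-1}{i}(1-p)^d,\qquad\text{and}\qquad\sum_{i\ge0}\Pi_i(W,p)\le\big(6(1-p)\big)^d.$$

(ii) Let $W_1\subset\dots\subset W_L$ be compact convex sets and let $0<\delta\le1-p$. The images of the restriction maps
$$\check H^i(W_j\cap C_p)\to\check H^i(W_j\cap C_{p+\delta}),\qquad j=1,\dots,L,$$
form a finite-dimensional diagram, and its number of bars is at most
$$\frac{d^{\,d}}{d!}\binom di\Big(\frac{1-p}{\delta}\Big)^d.$$

<u>Proof:</u>

In (i) we fix a finite set $\Lambda\subset[p,1]$ of levels, and in (ii) we put $\Lambda:=\{p,p+\delta\}$. Choose a cube $\Omega$ containing $W$, respectively $W_L$, and containing $x^*$ if $d=m-1$.

We first reduce to finitely many polytopes. For a closed convex set $Y$, let $Y^{(\gamma)}$ be the convex hull of the closed dyadic subcubes of $\Omega$ of generation $\gamma$ that meet $Y$. These polytopes depend monotonically on $Y$ and decrease to $Y\cap\Omega$ as $\gamma\to\infty$.

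The set of $z$ for which $X(z)$ meets a given compact set is closed. Hence $z\mapsto X(z)^{(\gamma)}$ takes finitely many values, each on a Borel set. On $\Omega$, the functions $t_\gamma(x):=\mu(\{z:x\in X(z)^{(\gamma)}\})$ decrease to $t$. So the compact polyhedra $W^{(\gamma)}\cap\{t_\gamma\ge p'\}$ decrease to $W\cap C_{p'}$, and likewise for the $W_j$.

By continuity of Čech cohomology and exactness of direct limits, the diagrams in (i) and (ii) are direct limits of the corresponding diagrams of generation $\gamma$. Any finite-dimensional subdiagram lies in the image of one generation and is therefore a subquotient of it. By Lemma 1 it suffices to prove the bounds for a fixed generation. This also gives finite dimensionality in (ii): finitely many vectors generate a finite-dimensional subdiagram, whose dimension at each index is at most its number of bars.

Now fix $\gamma$, and let $\omega$ be the number of values that $X(z)^{(\gamma)}$ takes with positive probability. If $d=m-1$, all these values contain $x^*$. Round their probabilities to multiples of $1/n$ with sum $1$, changing each by at most $1/n$. Listing the values with the resulting multiplicities gives polytopes $P_1,\dots,P_n$ with

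$$|r(x)-n(1-t_\gamma(x))|\le\omega\qquad(x\in\Omega).$$

Put $T(p'):=\lfloor n(1-p')\rfloor+\omega$ and $k:=T(p)$. Since $t_\gamma$ takes finitely many values, for all large $n$ we have

$$\{x\in\Omega:t_\gamma(x)\ge p'\}=\{x\in\Omega:r(x)\le T(p')\}\qquad(p'\in\Lambda).$$

Moreover $n^{-d}\binom{k+d}{d}\to(1-p)^d/d!$ as $n\to\infty$.

In (i), the diagram of generation $\gamma$ is dual to the restriction of $(H_i(K_T(W^{(\gamma)})))_{T=0,\dots,k}$ to the indices $T(p')$. Each of its bars, of length $\lambda$ say, comes from its own bar of the full diagram, of length at least $n\lambda-1$. Divide the inequality of Proposition 5(i) by $n^d$ and let $n\to\infty$. This gives the first bound. The second follows from $d^d/d!\le e^{d-1}$, since

$$2^{d-1}\,\frac{d^{\,d+1}}{d!}\le d\,(2e)^{d-1}\le6^d.$$

In (ii), take $c:=\lfloor(k-T(p+\delta))/d\rfloor+1$. Then $T(p+\delta)\le k-d(c-1)$ and $c\ge(n\delta-1)/d$. The dual of the diagram of generation $\gamma$ is thus a subdiagram of the one in Proposition 5(ii). Apply Lemma 1 and let $n\to\infty$. □

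If the $W_j$ are lower level sets of a convex objective within a cube, part (ii) counts the changes of topology that occur as the objective value rises and that are visible at both levels $p$ and $p+\delta$. For $L=1$ it bounds the rank of a single restriction map.

We return to perturbations of $\mu$. Fix a compact convex set $W$, and let $F_\delta$ be the set of points of $W$ that lie in $C_{p_0}(\nu)$ for all $\nu$ with $\alpha(\mu,\nu)\le\delta$. Call a class in $\check H^i(F_\delta)$ *stable* if it extends to $W\cap C_{p_0}(\nu)$ for all these $\nu$. Let $b_i(\delta)$ be the dimension of the space of stable classes. By (2),

$$b_i(\delta)\ge\operatorname{rank}\big(\check H^i(W\cap C_{p_0-\delta})\to\check H^i(W\cap C_{p_0+\delta})\big). \tag{7}$$

For upper bounds it is enough to contaminate $\mu$ at one point. Let $0<\delta<\min\{p_0,1-p_0\}$, and let $\nu_z$ be $(1-\delta)\mu$ plus the mass $\delta$ at $z$. Then $\alpha(\mu,\nu_z)\le\delta$ and

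$$C_{p_0}(\nu_z)=C_{p_+}\cup\big(C_{p_-}\cap X(z)\big),\qquad p_+:=\frac{p_0}{1-\delta},\quad p_-:=\frac{p_0-\delta}{1-\delta}. \tag{8}$$

Note that $0<p_-<p_+<1$ and $(1-p_-)/(p_+-p_-)=(1-p_0)/\delta$.

<u>Corollary 7:</u>

Under the assumptions of Theorem 6, suppose that one value of $X$ is disjoint from $W$ and another contains $W$. Then

$$b_i(\delta)\le\frac{d^{\,d}}{d!}\binom di\Big(\frac{1-p_0}{\delta}\Big)^d\qquad\text{for }0<\delta<\min\{p_0,1-p_0\}.$$

For every fixed such problem, $b_i(\delta)=o(\delta^{-d})$ as $\delta\to0$.

<u>Proof:</u>

By (8), both $W\cap C_{p_+}$ and $W\cap C_{p_-}$ are of the form $W\cap C_{p_0}(\nu_z)$. So $F_\delta\subset W\cap C_{p_+}$, and every stable class extends to $W\cap C_{p_-}$. Hence $b_i(\delta)$ is at most the rank $\beta(\delta)$ of $\check H^i(W\cap C_{p_-})\to\check H^i(W\cap C_{p_+})$. Theorem 6(ii) gives the first assertion.

The interval $[p_-,p_+]$ grows with $\delta$ and has length at least $\delta$. In particular $\beta$ is nonincreasing. For finitely many values $\delta=2^{-j}$, choose a finite-dimensional subdiagram that realizes all the ranks $\beta(2^{-j})$. It has at least $\beta(2^{-j})$ bars of length at least $2^{-j}$. Thus

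$$\sum_j2^{-jd}\beta(2^{-j})\le2\,\Pi_i(W,0)<\infty$$

by Theorem 6(i). The second assertion follows from the monotonicity of $\beta$. □

The following example shows that the $\ell^d$-norm is the right quantity in every degree $0\le i\le d-1$. It uses a random right-hand side with independent, absolutely continuous components. The exponential change of coordinates is the one behind the hull complex of [2].

<u>Example 8:</u>

Let $d\ge1$ and $q:=1-p\in(0,1]$. Let degrees $i_1,\dots,i_N\in\{0,\dots,d-1\}$ and lengths $\delta_1\ge\dots\ge\delta_N>0$ be given with

$$24\Big(\sum_j\delta_j^d\Big)^{1/d}+3(d+1)\,\delta_1\le q. \tag{9}$$

We construct two models, one with $m=d+1$ and an almost surely feasible point, and one with $m=d$. Each has $N$ distinct bars within $[p,1]$, the $j$-th of degree $i_j$ and of length greater than $\delta_j$.

For $y\in\mathbb R^{d+1}$ let $|y|$ denote the sum of the coordinates. Put $\mathbf 1:=(1,\dots,1)$, $\Sigma:=\{y\ge0:|y|=1\}$ and $\lambda_j:=3\delta_j$. The $d$-dimensional volume of $\Sigma-\Sigma$ is $\binom{2d}{d}<4^d$ times that of $\Sigma$ [13]. By (9) and a comparison of volumes, we can successively choose

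$$y^k\in\lambda_1\mathbf 1+\big(q-(d+1)\lambda_1\big)\Sigma\quad\text{with}\quad y^k\notin y^j+2\lambda_j(\Sigma-\Sigma)\ \text{ for all } j<k.$$

Let $\Sigma_j$ be a face of $\Sigma$ of dimension $i_j+1$, with relative boundary $\partial\Sigma_j$. Put

$$S_j:=y^j-\lambda_j\,\partial\Sigma_j,\qquad U_j:=\{y\in S_j+\mathbb R^{d+1}_+:\ |y|<q\}.$$

The set $S_j$ is an $i_j$-sphere in $\mathbb R_+^{d+1}$ on which $|y|=q-\lambda_j$.

The sets $U_j$ are relatively closed in $\{|y|<q\}$ and pairwise disjoint. Indeed, a common point of $U_j$ and $U_k$ could be increased to one with $|y|=q$. That point would lie in both $y^j+\lambda_j(\Sigma-\Sigma)$ and $y^k+\lambda_k(\Sigma-\Sigma)$, contrary to the choice of the centres.

For $y\in U_j$, the coordinatewise positive part $(y^j-y)^+$ is nonzero, and its normalization lies in a proper face of $\Sigma_j$. So

$$\kappa(y):=y^j-\lambda_j\frac{(y^j-y)^+}{|(y^j-y)^+|}\qquad(y\in U_j)$$

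defines a retraction of $U:=\bigcup U_j$ onto $S:=\bigcup S_j$.

Put $p_j:=e^{-q+\lambda_j}$ and $p_*:=e^{-q+(d+2)\eta}$ with $\eta>0$. Since $p_j-e^{-q}\ge3\delta_j/e>\delta_j$, we can choose $\eta$ so small that $p_j-p_*>\delta_j$ for all $j$. All these levels lie in $[p,1]$.

Let $\tau:=(d+2)^{1/\eta}$, and write $\tau^y$ for the coordinatewise power. Define

$$X(z):=\{x\in\mathbb R^{d+1}:x\le z\},\qquad W:=\operatorname{conv}\{\tau^a:a\in S\}.$$

Let $\mu$ be the law of $\tau^\xi$, where $\xi$ has independent standard exponential components. Then $t(0)=1$, and $t(\tau^y)=e^{-|y|}$ for $y\ge0$. So $a\mapsto\tau^a$ maps $S_j$ into $W\cap C_{p_j}$.

Conversely, let $\tau^y\in W\cap C_{p_*}$. By Carathéodory's theorem, $\tau^y\ge\tau^a/(d+2)$ for some $a\in S$, that is, $y+\eta\mathbf 1\ge a$. Also $|y+\eta\mathbf 1|\le q-\eta$. Hence $y+\eta\mathbf 1\in U$. The map $\tau^y\mapsto\kappa(y+\eta\mathbf 1)$ is a left homotopy inverse of $S\to W\cap C_{p_*}$, by the homotopy $\kappa(a+\theta\eta\mathbf 1)$, $0\le\theta\le1$.

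It follows that for every $p'\in\{p_*,p_1,\dots,p_N\}$ the map

$$\check H^i(W\cap C_{p'})\to\bigoplus_{j:\ p_j\ge p'}H^i(S_j)$$

is onto. The diagram on the right has a bar from $p_*$ to $p_j$ for each $j$ with $i_j=i$. It is a quotient of a finite-dimensional subdiagram of the one on the left, and Lemma 1 gives the required bars.

For the second model let $\pi$ delete the last coordinate, and put $\tilde X(z):=\pi(W\cap X(z))$. This multifunction has a closed graph and convex values in $\mathbb R^d$. A point $x\in\pi(W)$ lies in $\tilde X(z)$ exactly when the lowest point of $W$ over $x$ lies in $X(z)$. So the feasible set at a level $p'>0$ is $\pi(W\cap C_{p'})$, and the fibres of $\pi$ on $W\cap C_{p'}$ are segments or points. By the Vietoris–Begle theorem ([15], Section 6.9), the two models have isomorphic cohomology diagrams.

In particular, (9) allows $N=\lfloor(q/(48\delta))^d\rfloor$ equal lengths $\delta\le q/(6(d+1))$, all in one degree. Letting $\delta\to0$ shows that Theorem 6(i) fails for every exponent below $d$, whatever the constant. All these bars contain $[p_*,p_*+\delta]$. So the order $\delta^{-d}$ in Theorem 6(ii) is optimal, and by (7) so is the order of the uniform bound in Corollary 7.

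Finally we count the local minimizing sets of [14]. For a bounded open set $V$, let $\psi_V(\nu)$ be the set of minimizers of $f$ on $C_{p_0}(\nu)\cap\operatorname{cl}V$. It is a complete local minimizing set relative to $V$ if $\emptyset\ne\psi_V(\nu)\subset V$. Call $V$ *$\delta$-stable* if this holds whenever $\alpha(\mu,\nu)\le\delta$. The proof of Proposition 1 in [14] shows that, under its hypotheses, $V$ is $\delta$-stable for some $\delta>0$.

<u>Corollary 9:</u>

Let $f:\mathbb R^m\to\mathbb R$ be convex and let $X(z)=\{x\in X_0:Ax\ge b\}$ with a polyhedron $X_0$. Assume that either $z=(A,b)$, or $z=b$ and $A$ is fixed. Let $d$ be as in Theorem 6, and let $0<\delta<\min\{p_0,1-p_0\}$. If $V_1,\dots,V_N$ are pairwise disjoint and $\delta$-stable, then

$$N\le\frac{d^{\,d}}{d!}\Big(\frac{1-p_0}{\delta}\Big)^d .$$

<u>Proof:</u>

Choose a cube $\Omega$ containing all $\operatorname{cl}V_j$. Taking the entries of $b$ large gives a $z$ with $X(z)\cap\Omega=\emptyset$. By (8), there are therefore points $x_j\in V_j$ minimizing $f$ on $C_{p_+}\cap\operatorname{cl}V_j$. Number them so that $f(x_1)\le\dots\le f(x_N)$, and put $W_j:=\{x\in\Omega:f(x)\le f(x_j)\}$.

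Call $y$ *supported* if it minimizes $f$ on $X(z)\cap\Omega$ for some $z$. No supported point $y\in W_j\cap C_{p_-}$ lies on the boundary of $V_j$. To see this, take the corresponding $z$. By (8), $y\in C_{p_0}(\nu_z)$. Every point of $C_{p_0}(\nu_z)\cap\operatorname{cl}V_j$ lies in $X(z)$ or in $C_{p_+}$, and in both cases its objective value is at least $f(y)$. So $y\in\operatorname{cl}V_j$ implies $y\in\psi_{V_j}(\nu_z)\subset V_j$.

Let $Y$ be the component of $x_j$ in $W_j\cap C_{p_-}$. Since $p_->0$, we have $Y\subset X_0$. We claim that $Y$ contains no $x_k$ with $k\ne j$. Suppose it does.

If $z=(A,b)$, every $y\in Y$ is supported: take all rows of $A$ equal to a subgradient of $f$ at $y$, and $b:=Ay$. The connected set $Y$ contains $x_j\in V_j$ and $x_k\notin V_j$, so it meets the boundary of $V_j$. This is a contradiction.

If $A$ is fixed, let $\Phi(x)$ be the set of minimizers of $f$ on $X(Ax)\cap\Omega$. By Hoffman's error bound for linear inequalities, this constraint set depends continuously on $x\in X_0\cap\Omega$. So $\Phi$ is upper semicontinuous there, with nonempty compact convex values, and $\Phi(Y)$ is connected. Its points are supported. They lie in $W_j\cap C_{p_-}$, because $y\in\Phi(x)$ implies $f(y)\le f(x)$ and $t(y)\ge t(x)$.

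Since $X(Ax_j)\subset C_{p_+}$, the point $x_j$ is a local, hence global, minimizer of $f$ on $X(Ax_j)$. Thus $x_j\in\Phi(x_j)$, and likewise $x_k\in\Phi(x_k)$. So $\Phi(Y)$ meets the boundary of $V_j$, again a contradiction. This proves the claim.

By compactness there is now a locally constant function on $W_j\cap C_{p_-}$ that equals $1$ at $x_j$ and $0$ at $x_1,\dots,x_{j-1}$. Take the diagram of Theorem 6(ii) for $i=0$ and the levels $p_-$, $p_+$, and restrict its $j$-th space to the finite set $\{x_1,\dots,x_j\}$. This gives a quotient diagram $D_N\to\dots\to D_1\to0$ in which each of the $N$ maps has a nonzero kernel. It therefore has at least $N$ bars. Lemma 1 and Theorem 6(ii) give the assertion. □

<u>Remark 10:</u>

The constants have not been optimized. By Example 8, the best constant in place of $6$ in Theorem 6(i) is at least $1/24$ in every dimension. Corollary 7 bounds the classes that survive every perturbation. It does not assert that a single $\nu$ with $\alpha(\mu,\nu)\le\delta$ removes all the others at once, and I do not know whether such a $\nu$ always exists.
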